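# SHARP LIMITS OF LINEAR FILTERING FOR A ONE DIMENSIONAL BINARY MARKOV FIELD WITH RARE BOUNDARIES.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We determine how much is lost when the maximum a posteriori (MAP) estimate of a binary Markov field is replaced by one linear filter followed by a threshold. The field is symmetric, is observed in continuous time in white Gaussian noise, and has boundary rate $\epsilon\to0$. In natural units, the MAP estimate mislabels a mean length tending to 3 per boundary. For the best linear filter the limit is an explicit constant $\kappa\approx3.40$, while for dilations of any fixed bounded kernel it is infinite. If the filter has a square integrable derivative and may produce on average only $\delta$ spurious zero crossings per boundary, where $\epsilon\ln^7(1/\epsilon)\le\delta\to0$, its least error is asymptotic to a constant (about 1.518) times $\sqrt{\ln(1/\delta)}$. The MAP estimate meets the same requirement at no cost. We construct filters that attain both bounds.

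## 1. Introduction.

Marroquin [M1] gave exact algorithms for the MAP estimation of a one dimensional binary Markov field, and asked whether the zero crossings of linearly filtered observations could replace them. He answered with a particular signal on which the two methods choose different boundaries. That example does not tell us how large the loss is on data drawn from the model, or which filter makes it smallest.

The closest earlier work is on edge detection. Canny [C1] observed that dilating a filter trades detection against localization, and added the requirement of a single response to each edge. His analysis, and those of [T1,S1], optimize figures of merit for an isolated step, rather than the error probability itself. For the model considered here, Yao [Y1] evaluated the optimal nonlinear filter and smoother. For causal estimates the optimal error probability has order $\epsilon\ln(1/\epsilon)$ [K1], and uniform windows lose a factor of two because of their shape [P1]. Arias-Castro and Donoho [A1] give mean square rates for moving averages, without a threshold, near edges. Riedel [R1] counts the spurious zeros of kernel estimates with the crossing formula that we use below.

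We know of no earlier sharp bound over all two-sided filters, where the error probability has order $\epsilon$. In this paper we prove two such bounds, as $\epsilon\to0$. If only the labels matter, a properly shaped filter is about 13% worse than the MAP estimate, and no filter does better. If the zero crossings are to serve as a list of boundaries, the loss is unbounded, and we find its exact growth. Both results concern a single filter; they do not cover the tracing of zero crossings across scales.

### 1.1. Formulation of the Problem.

As in section 2.5 of [M1], we work in continuous time. Let $f$ be the stationary process with equally likely values $\pm\frac12$ that changes sign at the points of a Poisson process of rate $\epsilon$. We call these points the *boundaries*. The observations are

$$dg=f\,dx+dW,$$

where $W$ is a standard Brownian motion independent of $f$ (see note [1]).

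A *linear detector* consists of a nonzero kernel $h\in L^1\cap L^2$ and a constant $b$. Both may depend on $\epsilon$, and $h$ need not be symmetric or positive. The detector computes

$$Y(x)=b+\int h(x-t)\,dg(t),\qquad \hat f=\tfrac12\operatorname{sgn}Y.$$

It is *smooth* if $h$ is locally absolutely continuous with $h'\in L^2$ (see note [2]).

Let $s(x)=\pm1$ be the direction of the boundary of $f$ nearest to $x$. A boundary of $\hat f$ at $x$ is *spurious* if its direction is $-s(x)$. Since directions alternate, this counts the superfluous pairs of responses, whether they are repetitions or false alarms. We measure a stationary estimate by

$$\mathcal E=\frac1\epsilon\Pr\big(\hat f(0)\ne f(0)\big),\qquad 
\mathcal S=\frac1\epsilon E\,\#\{\text{spurious boundaries in }[0,1]\}.$$

These are the mislabelled length and the number of spurious boundaries, per true boundary.

Let $\|\cdot\|$ be the $L^2$ norm. In the lower bounds we normalize $\|h\|=1$ and put $m=b+h*f$. Then $Y-m$ is a stationary Gaussian process of unit variance, independent of $f$. Writing $\phi$ and $Q$ for the standard normal density and upper tail, we have

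$$\epsilon\mathcal E=E\,Q(2fm)\ge E\,Q(|m|),\tag{1}$$

where processes without an argument are evaluated at 0.

For a smooth detector let $\omega=\|h'\|$ and $\Psi(z)=\int_0^\infty t\,\phi(z+t)\,dt$. Rice's formula for crossings of a $C^1$ curve [C2, ch. 13] says that, given $f$, the downward and upward zero crossings of $Y$ have mean densities $\omega\phi(m)\Psi(m'/\omega)$ and $\omega\phi(m)\Psi(-m'/\omega)$. Lemma 1 below shows that $m$ is $C^1$, and so

$$\epsilon\mathcal S=\omega\,E\big[\phi(m)\,\Psi(sm'/\omega)\big].\tag{2}$$

We write $C$ for positive constants that do not depend on $\epsilon$ or on the detector. The identity $\phi(z+t)=\phi(z)e^{-zt-t^2/2}$ gives

$$Q(z)\le Q(y)\,e^{-(z^2-y^2)/2}\qquad(0\le y\le z),\tag{3}$$

$$\frac{\phi(z)}{C(1+z)^2}\le\Psi(z)\le\phi(z)\qquad(z\ge0).\tag{4}$$

Also, $\Psi$ is decreasing, and $\Psi(z)\le1+|z|$ for all $z$.

## 2. The Least Error of a Linear Detector.

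In this section we place no restriction on $\mathcal S$. Define

$$\kappa=\Big(\int_{-\infty}^{\infty}\sqrt{Q(|y|)}\,dy\Big)^2\approx3.40 .$$

**Theorem 1.** As $\epsilon\to0$, the infimum of $\mathcal E$ over all linear detectors tends to $\kappa$. The limit is attained by truncations of one kernel $h^*$, which does not depend on $\epsilon$.

### 2.1. Lower Bound.

The idea is that $m$ must change sign as often as $f$, while the normalization of the noise limits its mean square slope.

**Lemma 1.** Let $\|h\|=1$. Almost surely $m$ is locally absolutely continuous, and $E\,m'^2\le\epsilon$. If the detector is smooth, then $m'$ is also locally absolutely continuous, and $E\,m''^2\le\epsilon\omega^2$.

**Proof:** The covariance of $f$ is $\frac14e^{-2\epsilon|x|}$, so the spectral measure of $m-b$ is

$$\frac{\epsilon\,|\hat h(\lambda)|^2}{4\epsilon^2+\lambda^2}\,\frac{d\lambda}{2\pi}.$$

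Its second moment is at most $\epsilon\|h\|^2$, and its fourth is at most $\epsilon\|h'\|^2$. Thus the mean square derivatives exist, are jointly stationary with $f$, and obey the bounds. The paths of $m$ are continuous because $h\in L^1$, so they are recovered by integrating these derivatives. ■

Put $\Theta(y)=\int_0^y\sqrt{Q(|z|)}\,dz$, a substitution familiar from the theory of phase transitions [M2]. By (3), for $y\ge0$,

$$\tfrac12\sqrt\kappa-\Theta(y)\le\sqrt{Q(y)}\int_0^\infty e^{-t^2/4}dt=\sqrt{\pi Q(y)}.$$

In particular $\kappa\le2\pi$. For $y<0$ the left side is at most $\sqrt\kappa\le4\sqrt{Q(y)}$. Therefore, by (1),

$$E\,\big|\Theta(m)-\sqrt\kappa f\big|=E\big[\tfrac12\sqrt\kappa-\Theta(2fm)\big]\le4\sqrt{\epsilon\mathcal E}.$$

For any $T>0$ we have

$$\Pr\big(f(T)\neq f(0)\big)=\tfrac12(1-e^{-2\epsilon T})\ge\epsilon T(1-\epsilon T).\tag{5}$$

Using the Cauchy–Schwarz inequality, (1) and lemma 1, we get

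$$\sqrt\kappa\,\epsilon T(1-\epsilon T)-8\sqrt{\epsilon\mathcal E}\le E\,|\Theta(m(T))-\Theta(m(0))|\le T\,E\big[\sqrt{Q(|m|)}\,|m'|\big]\le\epsilon T\sqrt{\mathcal E}.$$

The choice $T=\epsilon^{-3/4}$ shows that, for $\epsilon<1$, every linear detector satisfies

$$\mathcal E\ge\kappa\Big(\frac{1-\epsilon^{1/4}}{1+8\epsilon^{1/4}}\Big)^2.\tag{6}$$

### 2.2. An Optimal Family of Filters.

Equality in the Cauchy–Schwarz step suggests the step response $G$ defined by

$$G(0)=0,\qquad G'=\sqrt{Q(|G|)/\kappa}.$$

This function is odd, increasing and unbounded. Let $h^*=G'$. Substituting $y=G(x)$ gives

$$\|h^*\|=1,\qquad\int Q(|G(x)|)\,dx=\kappa.$$

For $x>0$ we have $x=\sqrt\kappa\int_0^{G(x)}Q(y)^{-1/2}dy$. Writing $G=G(x)$ and using (3),

$$x\,h^*(x)=\int_0^{G}\sqrt{\frac{Q(G)}{Q(y)}}\,dy\le\int_0^Ge^{-G(G-y)/4}dy\le\frac4{G}\to0\qquad(x\to\infty).\tag{7}$$

Take $b=0$ and $h=h^*1_{[-L,L]}$, where $L$ solves $h^*(L)=\epsilon L$. Then $L\to\infty$, and the noise in $Y$ has variance at most 1. There are three possibilities for the interval $[-L,L]$:

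(i) It contains no boundary. Then $2fm=G(L)$.

(ii) It contains exactly one, at $x$. Then $2fm=|G(x)|$.

(iii) It contains two or more. This has probability at most $2\epsilon^2L^2$.

Hence $\epsilon\mathcal E\le\kappa h^*(L)^2+\epsilon\kappa+2\epsilon^2L^2$, that is,

$$\mathcal E\le\kappa+(\kappa+2)Lh^*(L).$$

Together with (6) and (7), this proves theorem 1. ■

The kernel $h^*$ is even and decreasing in $|x|$. It has a corner at the origin and is not integrable. Its truncations, divided by their integrals, satisfy all four conditions imposed on a family of filters in [M1, section 2.5].

### 2.3. Families Obtained by Dilation.

The examples in [M1], boxes and Gaussians, are dilations of a fixed kernel. For such families the trade-off noticed by Canny forces $\mathcal E$ to diverge. The following lemma will be needed again in section 3.

**Lemma 2.** If $\|h\|=1$ and $h$ is bounded, then $\mathcal E\ge e^{-2}Q(\frac12)\min(1/\|h\|_\infty,\,1/\epsilon)$.

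**Proof:** Call the minimum $\ell$. With probability at least $2\epsilon\ell e^{-2}$ there is exactly one boundary in $(-\ell,\ell)$. Given this event and $f$ outside the interval, its position is uniform.

Pair the position $t\in(0,\ell)$ with $t-\ell$. The two values of $f(0)$ are opposite, and the two values of $m(0)$ differ by at most $\ell\|h\|_\infty\le1$. Thus $2fm\le\frac12$ for one of the two positions, and the conditional error probability is at least $\frac12Q(\frac12)$. ■

**Proposition 1.** For bounded $h$ let $M=\|h\|_1\|h\|_\infty/\|h\|^2$, which is invariant under dilation. For small $\epsilon$ and any $b$,

$$\mathcal E\ge\frac{\sqrt{\ln(1/\epsilon)}}{CM}.$$

**Proof:** Let $\|h\|=1$, and note that $M\ge1$. If $\|h\|_1\ge\sqrt{\ln(1/\epsilon)}$, apply lemma 2. Otherwise, with probability at least $\frac12$ we have $bf\le0$, and then $2fm\le\frac12\|h\|_1$. So $\mathcal E\ge Q\big(\frac12\sqrt{\ln(1/\epsilon)}\big)/(2\epsilon)\ge\epsilon^{-1/2}$. ■

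## 3. The Cost of Suppressing Spurious Boundaries.

In this section we require $\mathcal S$ to be small. Define

$$\rho=\inf_u\frac{\max(\|u'\|^2,\|u''\|^2)}{u'(0)},\tag{8}$$

where $u$ ranges over the odd $C^1$ functions on the line such that $u'$ is positive and locally absolutely continuous, and $u^2+u'^2\ge1$ everywhere. The choice $u'=\sqrt2e^{-|t|}$ shows that $\rho\le\sqrt2$. We will find a minimizer, which gives $\rho\approx1.345$.

**Theorem 2.** Let $\epsilon\to0$ and $\delta=\delta(\epsilon)\to0$, with $\delta\ge\epsilon\ln^7(1/\epsilon)$. The infimum of $\mathcal E$ over smooth linear detectors with $\mathcal S\le\delta$ is

$$\Big(\frac{2\rho}{\sqrt\pi}+o(1)\Big)\sqrt{\ln(1/\delta)}.$$

The proof rests on a picture in the plane. By (2) and (4), spurious crossings are likely when the point $(m,m'/\omega)$ is near the origin. At almost every boundary, this point must therefore travel around a disc of radius about

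$$R=\sqrt{2\ln(1/\delta)}.$$

Lemma 1 limits the energy available for the detour, and this limits the slope at which $m$ can cross zero.

### 3.1. An Obstacle Problem.

Call a $C^1$ function $u$ on $[0,t^*)$, $t^*\le\infty$, *admissible* if:

(i) $u(0)=0$, and $u'$ is positive and locally absolutely continuous.

(ii) $u'(t)\to0$ as $t\uparrow t^*$, if $t^*$ is finite.

(iii) $u^2+u'^2\ge1$ for $t<\min(t^*,\pi/2)$.

For $k>0$ put $J(u)=\int_0^{t^*}(k^2u'^2+u''^2)\,dt$.

**Lemma 3.** (a) There is a $k>0$ such that every admissible $u$ satisfies $J(u)\ge\frac12(1+k^2)\rho\,u'(0)$.

(b) The infimum (8) is attained by a function $u_*$ that is concave on $[0,\infty)$ and has $\|u_*'\|^2=\|u_*''\|^2=\rho\,u_*'(0)$.

**Proof:** We construct candidates depending on two parameters, compare them with an arbitrary $u$ by a calibration, and then choose the parameters.

*Step 1: The candidates.* Fix $k>0$, let $\gamma=\arctan k$, and take $\alpha\in(0,\gamma)$. Put $c_0=\cos\alpha\,(1-k^{-2}\tan^2\alpha)>0$. Define $V(y)$ by

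$$\begin{aligned}
V'&=-k\sqrt{1-c_0/V},\quad V(\sin\alpha)=\cos\alpha, &&0\le y\le\sin\alpha,\\
V&=\sqrt{1-y^2}, &&\sin\alpha\le y\le\sin\gamma,\\
V&=\cos\gamma-k(y-\sin\gamma), &&\sin\gamma\le y\le1/\sin\gamma.
\end{aligned}\tag{9}$$

The function $V$ is $C^1$ and decreasing, with $|V'|\le k$. Its first piece is convex and its last is linear, and both are tangent to the unit circle. Hence $y^2+V^2\ge1$.

The solution $u_\alpha$ of $u'=V(u)$, $u(0)=0$, is therefore admissible on $[0,\infty)$, and it is concave. Write

$$p=V(0)\ge1,\qquad A=\int_0^\infty u_\alpha'^2\,dt=\int V\,dy,\qquad B=\int_0^\infty u_\alpha''^2\,dt=\int VV'^2\,dy.$$

*Step 2: The calibration.* On $[0,\sin\gamma]$ let $c(y)=V(1-V'^2/k^2)$. This equals $c_0$ on the first piece and decreases to 0 along the second. Throughout, $c(y)<\sqrt{1-y^2}$. For $v>c\ge0$ define

$$\Lambda(v,c)=2k\int_c^v\sqrt{z(z-c)}\,dz.$$

Then $\Lambda$ is strictly convex in $v$, and $\Lambda(v,0)=kv^2$. Also $\Lambda_c=-k\int_c^v\sqrt{z/(z-c)}\,dz$ is decreasing in $v$.

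Let $u$ be admissible with $J(u)<\infty$. While (iii) applies and $u\le\sin\gamma$, we have $(\arcsin u)'\ge1$ and $u'\ge\cos\gamma$. By (ii), $u$ must reach $\sin\gamma$ at a time $t_1\le\gamma$ with $t_1<t^*$. On $[0,t_1]$ write $u'=v(u)$, so that $v(y)\ge\sqrt{1-y^2}$. This time interval contributes $\int_0^{\sin\gamma}(k^2v+vv'^2)\,dy$ to $J(u)$. Almost everywhere,

$$\begin{aligned}
k^2v+vv'^2&\ge k^2c-2k\sqrt{v(v-c)}\;v'\\
&=k^2c-\tfrac{d}{dy}\Lambda(v,c)+\Lambda_c(v,c)\,c'\\
&\ge k^2c-\tfrac{d}{dy}\Lambda(v,c)+\Lambda_c(V,c)\,c'.
\end{aligned}\tag{10}$$

The first inequality is the completion of a square. The second holds because, wherever $c'\ne0$, we have $c'<0$ and $v\ge V$.

The remaining part of $J(u)$ is at least $-2k\int_{t_1}^{t^*}u'u''\,dt=\Lambda(v(\sin\gamma),0)$. Here, if $t^*=\infty$, the finiteness of $J(u)$ gives $u'\to0$.

All these inequalities are equalities for $u_\alpha$. Adding them, we obtain

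$$J(u)-\Lambda(u'(0),c_0)\ge J(u_\alpha)-\Lambda(p,c_0).$$

By convexity, with $\mu=2k\sqrt{p(p-c_0)}$,

$$J(u)\ge J(u_\alpha)+\mu\,(u'(0)-p).\tag{11}$$

Equality requires $u'(0)=p$ and $v'=-k\sqrt{1-c/v}$. By uniqueness for this differential equation, it then forces $v=V$ on $[0,\sin\gamma]$.

*Step 3: The parameters.* We claim that some pair $(k,\alpha)$ satisfies

$$k^2A+B=\mu p,\qquad A=B.\tag{12}$$

The difference $k^2A+B-\mu p$ is continuous in $(k,\alpha)$. As $\alpha\downarrow0$ we have $p\to1$ and $c_0\to1$, so $\mu\to0$ and the difference is positive. As $\alpha\uparrow\gamma$, $V$ tends to a line of slope $-k$, and the difference tends to $kp^2-2kp^2<0$. So the first equation has a root $\alpha$ for each $k$.

At a root, (11) says that $u_\alpha$ minimizes $J(u)/u'(0)$. By the equality case, two roots give the same $V$, hence the same first point of contact with the circle. Thus the root $\alpha(k)$ is unique. Since the difference changes sign there, $\alpha(k)$ is continuous.

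We now follow $A-B$ along this curve. For $k<1$ we have $B\le k^2A<A$. If $B\le A$, then $p^2=-2\int u_\alpha'u_\alpha''\le A+B\le2A$, and so $J(u_\alpha)/p\ge k^2/2$. However, the admissible function with $u'=2e^{-t}+10e^{-100t}$ has $\int_0^\infty u'^2\le\frac92$, so that $J(u)/u'(0)\le\frac38k^2+C$. Therefore $B>A$ for large $k$, and the intermediate value theorem gives (12).

For this pair, (11) reads $J(u)\ge\frac12(1+k^2)(2A/p)\,u'(0)$. Applied to any competitor in (8), it gives $\rho\ge2A/p$. The odd extension $u_*$ of $u_\alpha$ gives equality. Both statements follow. ■

Solving (12) numerically, we find $k\approx1.74$, $\alpha\approx0.491$, $p\approx1.274$ and $A\approx0.857$. Thus $\rho\approx1.345$ and $2\rho/\sqrt\pi\approx1.518$ (see note [3]).

### 3.2. Lower Bound.

Take a smooth detector with $\|h\|=1$ and $\mathcal S\le\delta$. We must show that $\mathcal E\ge(1-o(1))\rho R\sqrt{2/\pi}$, so we may assume $\mathcal E\le2R$.

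Note that $R\to\infty$ and $R^2\le2\ln(1/\epsilon)$. Since $\|h\|_\infty^2\le\|h\|\,\|h'\|=\omega$, lemma 2 gives

$$1/\omega\le CR^2.\tag{13}$$

Put $T=\epsilon^{-1/2}$ and $Z=(m,m'/\omega)$. By lemma 1, $E|Z'|^2\le2\epsilon$.

*Step 1: The disc is seldom entered.* When $|Z|\le R-1$, (4) gives

$$\phi(m)\Psi(sm'/\omega)\ge\frac{e^{-(R-1)^2/2}}{CR^2}\ge\frac{\delta e^R}{CR^2}.$$

By (2) and (13), $\Pr(|Z|\le R-1)\le C\epsilon R^4e^{-R}$.

Suppose that $|Z|\le R-2$ somewhere in $[-T,2T]$. Then either $|Z(-T)|\le R-1$, or

$$\int_{-T}^{2T}|Z'|\,1_{\{|Z|\le R-1\}}\,dx\ge1.$$

By the Markov and Cauchy–Schwarz inequalities, this event has probability at most

$$C\epsilon R^4e^{-R}+C\epsilon TR^2e^{-R/2}=o(\epsilon T).$$

Call a zero $x$ of $m$ *regular* if $|Z|>R-2$ throughout $[x-T,x+T]$. By (1), $\Pr(fm\le0)\le2\epsilon\mathcal E=o(\epsilon T)$. Together with (5), this shows that $[0,T]$ contains a regular zero with probability at least $(1-o(1))\epsilon T$. The regular zeros therefore form a stationary point process of intensity

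$$\nu\ge(1-o(1))\,\epsilon.\tag{14}$$

*Step 2: Each regular zero costs energy or error.* Fix $a>0$, and put

$$r=R-2-a,\qquad q_a=\int_{-a}^aQ(|y|)\,dy,\qquad D=\frac{k^2m'^2+m''^2/\omega^2}{1+k^2},$$

with $k$ as in lemma 3. By lemma 1, $E\,D\le\epsilon$.

For a regular zero $x$, let $I_x$ be the largest open interval containing $x$ on which $m'\ne0$. These intervals are disjoint, because $m$ is strictly monotone on each. By symmetry, assume $m'>0$ on $I_x$.

For large $R$, we have $|m'|\ge a\omega$ at those points of $[x-T,x+T]$ where $|m|\le a$. Hence $m$ passes from $-a$ to $a$ on a subinterval of $I_x$ lying within distance $1/\omega$ of $x$. Let $\beta=m'(x_0)$ be the largest slope on that subinterval. A change of variable gives

$$\int_{I_x}Q(|m|)\ge q_a/\beta.\tag{15}$$

Now consider the two functions

$$u_\pm(t)=\pm\frac{m(x_0\pm t/\omega)-m(x_0)}{r},$$

defined until the ends of $I_x$ are reached. They satisfy (i) and (ii). They also satisfy (iii), since $|m(x_0)|\le a$ and, by (13), $(1+\pi/2)/\omega\le T$ for small $\epsilon$. Both have initial slope $\beta/(r\omega)$. By lemma 3(a),

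$$\int_{I_x}D=\frac{r^2\omega}{1+k^2}\big(J(u_+)+J(u_-)\big)\ge\rho r\beta.\tag{16}$$

From (15) and (16), whatever the value of $\beta$,

$$\int_{I_x}\big(\mathcal E D+Q(|m|)\big)\ge2\sqrt{\mathcal E\rho rq_a}.\tag{17}$$

*Step 3: Averaging.* We use the mass transport principle. For integers $i,j$, consider the part of $[j,j+1)$ covered by the intervals $I_x$ with $x\in[i,i+1)$. Let $M_{ij}$ be the expected integral of $\mathcal ED+Q(|m|)$ over this set.

By stationarity $M_{ij}$ depends only on $j-i$. Using (17), the disjointness of the intervals, and (1),

$$2\nu\sqrt{\mathcal E\rho rq_a}\le\sum_jM_{0j}=\sum_iM_{i0}\le E\big[\mathcal ED+Q(|m|)\big]\le2\epsilon\mathcal E.$$

By (14), $\mathcal E\ge(1-o(1))\rho Rq_a$, uniformly over the detectors considered. Since $q_a\to\sqrt{2/\pi}$ as $a\to\infty$, the lower bound follows.

### 3.3. A Filter that Attains the Bound.

The filter has a core shaped like $u_*'$, which locates the boundaries. We add a low, wide skirt, which prevents false alarms between boundaries and contributes negligible noise.

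Fix $\eta\in(0,1)$; constants may now depend on $\eta$. With $p=u_*'(0)$, set

$$r=(1+\eta)R,\qquad w=\frac1{\rho pr^2},\qquad L=\frac{2\ln^2(1/\epsilon)}w=O\big(\ln^3(1/\epsilon)\big),$$

$$h_0(x)=rw\,u_*'(wx),\qquad h_1(x)=w(1+w|x|)^{-2/3}.$$

Let $\chi$ equal 1 on $[-L/2,L/2]$, vanish outside $[-L,L]$, and be linear in between. We take $b=0$ and $h=(h_0+h_1)\chi$.

By lemma 3(b), $\|h_0\|=1$ and $\|h_0'\|=w$. Also $\|h_1\|^2=6w\to0$ and $\|h_1'\|\le w\|h_1\|$. Since $wL\to\infty$, it follows that

$$\sigma_0:=\|h\|=1+o(1),\qquad\sigma_1:=\|h'\|=(1+o(1))\,w.$$

Moreover $\|h\|_\infty\le1$ for small $\epsilon$.

The step response is $H(x)=\int_0^xh$. For $0\le x\le L/2$,

$$H(x)=ru_*(wx)+H_1(x),\qquad H_1(x)=3\big((1+wx)^{1/3}-1\big).$$

Because $u_*^2+u_*'^2\ge1$, on this range we have

$$H^2+h^2/w^2\ge r^2+H_1^2.\tag{18}$$

We also have

$$w\int_0^\infty e^{-H_1^2/4}dx\le C,\qquad e^{-H(x)^2/2\sigma_0^2}=O(\epsilon^3)\quad(x\ge L/2),\tag{19}$$

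the latter because $H_1(L/2)\ge3(\ln^{2/3}(1/\epsilon)-1)$.

Given $f$, the density of spurious crossings at 0 is $(\sigma_1/\sigma_0)\,\phi(m/\sigma_0)\,\Psi(sm'/\sigma_1)$, where $m=h*f$. Let $n$ be the number of boundaries in $[-L,L]$.

**Case 1:** $n=0$, or $n=1$ with the boundary farther than $L/2$ from 0. Then $sm'\ge0$. By (19), the density and the conditional error probability are both $O(\epsilon^3)$.

**Case 2:** $n=1$, with the boundary at distance $x\le L/2$. Then $2fm=H(x)$ and $sm'=h(x)$. For small $\epsilon$, both $\sigma_0^2$ and $\sigma_1^2/w^2$ are at most $1+\eta$. By (4) and (18), the density is at most $Cw\,\delta^{1+\eta}e^{-H_1(x)^2/4}$.

**Case 3:** $n\ge2$. Then $|m'|\le n$, so the density is at most $Cn$. Also $E[n;\,n\ge2]\le4\epsilon^2L^2$.

Adding the three cases, we get

$$\mathcal S\le C\delta^{1+\eta}+C\epsilon\ln^6(1/\epsilon),$$

which is at most $\delta$ for small $\epsilon$. The same cases give

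$$\mathcal E\le2\int_0^{L/2}Q(H/\sigma_0)\,dx+o(1).$$

By (3) and (19), the range $x\ge1/w$ contributes at most $Cw^{-1}e^{-r^2u_*(1)^2/4}=o(1)$. Putting $y=rwx$, we see that the range $x\le1/w$ contributes at most

$$\frac2{rw}\int_0^rQ\big(ru_*(y/r)/\sigma_0\big)\,dy.$$

Here $ru_*(y/r)\to py$, and $ru_*(y/r)\ge u_*(1)\,y$ by concavity. Dominated convergence now gives

$$\mathcal E\le(1+o(1))\frac{\sqrt{2/\pi}}{rwp}=(1+o(1))(1+\eta)\,\rho R\sqrt{2/\pi}.$$

Since $\eta$ was arbitrary, theorem 2 is proved. ■

### 3.4. Comparison with the MAP Estimate.

Take posterior densities with respect to Lebesgue measure on the boundary positions. A configuration $\hat f$ with $n$ boundaries then has energy $n\ln(1/\epsilon)-\int\hat f\,dg$. On the whole line, the MAP estimate is the configuration whose energy no bounded modification can lower.

Put $\Gamma=2\ln(1/\epsilon)$. The boundaries of this estimate are the $\Gamma$-extrema of $g$ in the sense of [N1], which is the continuous form of Marroquin's scanning rule. Deleting two boundaries, inserting two, or moving one gives, respectively:

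(P1) Between consecutive boundaries, $g$ moves by at least $\Gamma$ in the direction of $\hat f$.

(P2) Where $\hat f$ is constant, $g$ never moves against it by more than $\Gamma$.

(P3) An upward (downward) boundary minimizes (maximizes) $g$ between its two neighbors.

The constant in the next statement is the classical one for a single change point. We include the proof to make the comparison exact.

**Proposition 2.** As $\epsilon\to0$, the MAP estimate has $\mathcal E\to3$ and $\mathcal S=O(\epsilon\ln^4(1/\epsilon))$.

**Proof:** Let $\ell=\ln^2(1/\epsilon)$ and $K=[-4\ell,4\ell]$. Let $\Omega$ be the event that $f$ has at most one boundary in $K$ and that, whenever $f$ is constant on $(x,y)\subset K$,

$$2f\cdot\big(g(y)-g(x)\big)>\begin{cases}-\Gamma,&\text{always},\\ \Gamma,&\text{if }y-x\ge\ell.\end{cases}\tag{20}$$

On such an interval, the increments of $2fg$ are those of a Brownian motion $X$ with drift $\frac12$. With $X_0=0$, the martingales $e^{-X_t}$ and $e^{-X_t/2+t/8}$ give

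$$\Pr\big(\inf_{t\ge0}X_t\le-z\big)\le e^{-z},\qquad\Pr\big(\inf_{t\ge\ell-1}X_t\le z\big)\le e^{z/2-(\ell-1)/8}.$$

Divide the starting points $x$ into $O(\ell)$ unit cells. The oscillation in a cell has exponential moments and is independent of the later increments. A union bound therefore gives $\Pr(\Omega^c)=O(\epsilon^2\ell^2)$.

Assume $\Omega$, and let $x\in[-2\ell,2\ell]$ be an upward boundary of $\hat f$. If $f=\frac12$ throughout $(x-\ell,x)$, then $g(x-\ell)<g(x)$. By (P3), the preceding boundary of $\hat f$ lies in $(x-\ell,x)$, and then (P1) contradicts (20). In the same way, $f$ cannot equal $-\frac12$ throughout $(x,x+\ell)$.

Hence $f$ has an upward boundary within $\ell$ of $x$, and $x$ is not spurious. Downward boundaries are treated alike. All boundaries of $\hat f$ in $[-2\ell,2\ell]$ thus have the same direction, so there is at most one.

Let $N$ be the number of boundaries of $\hat f$ in $[0,1]$. By (P1) and the strong Markov property, $\Pr(N>j)\le q^j$, where $q=O(\epsilon^2)$ is the probability that $W$ oscillates by $\Gamma-\frac12$ in unit time. So

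$$\epsilon\mathcal S\le\Pr(\Omega^c)+E(N-1)_+=O(\epsilon^2\ell^2).$$

On $\Omega$, (P2) and (20) show that $\hat f$ agrees with $f$ somewhere in each interval of length $\ell$ in $K$ on which $f$ is constant. Combining this with the preceding paragraphs, an error at 0 requires a true boundary $t\in[-\ell,\ell]$. Conversely, given such a $t$, the estimate has exactly one boundary in $[-2\ell,2\ell]$, and it lies within $\ell$ of $t$.

By (P3), that boundary is the point $t+\tau_\ell$ where $g$ is extremal on $[t-\ell,t+\ell]$. An error occurs exactly when 0 lies between $t$ and $t+\tau_\ell$. Given only that $t$ is the sole boundary in $K$, the displacement $\tau_\ell$ is distributed as the minimizer of $W(y)+|y|/2$ on $[-\ell,\ell]$. Integrating over $t$,

$$\mathcal E=e^{-8\epsilon\ell}E|\tau_\ell|+O(\epsilon\ell^2).$$

If $\tau$ is the minimizer on the whole line, then $|\tau_\ell|\le|\tau|$ and $\tau_\ell\to\tau$. The density of $\tau$ is [Y2]

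$$\tfrac32e^{|y|}Q\big(\tfrac32\sqrt{|y|}\big)-\tfrac12Q\big(\tfrac12\sqrt{|y|}\big),$$

which gives $E|\tau|=15-12=3$. ■

## 4. Discussion.

For rare boundaries in white Gaussian noise, the question raised in [M1] has two answers. As a way of labelling points, a linear filter can come within the factor $\kappa/3\approx1.13$ of the MAP estimate, and no closer. This is achieved by truncating a heavy tailed kernel, and cannot be achieved by dilating a bounded one.

As a way of listing boundaries, no smooth filter comes within any constant factor. By theorem 2, if its error stays bounded as $\epsilon\to0$, its number of spurious crossings per boundary stays bounded away from zero. If it has as few spurious crossings as the MAP estimate, its error is at least $(2\rho/\sqrt\pi-o(1))\sqrt{\ln(1/\epsilon)}$, against 3.

The kernel $u_*'$ gives an asymptotically exact solution, for known signal levels, of the three-way compromise posed by Canny. By (9), each side of it consists of an arc of $\cosh^2$, an arc of a cosine and an exponential tail. The exponential kernel of [S1] gives the value $\sqrt2$ in (8), about 5% above $\rho$.

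Our lower bounds do not apply to procedures that combine several filters nonlinearly, such as hysteresis or the coarse-to-fine tracing mentioned in [M1]. They show that some such further stage is needed to obtain both accurate and reliable boundaries. The error constant of tracing remains open, as do the corresponding constants on a lattice with a fixed signal to noise ratio per site.

## Notes:

[1] If the two levels differ by $\Delta$ and the noise has intensity $\sigma^2$, subtract the mean level and take $\sigma^2/\Delta^2$ as the unit of length.

[2] If the kernel is not smooth in this sense, the filtered noise has infinite second spectral moment, and its mean number of zero crossings per unit length is infinite [C2].

[3] The decimal values are numerical evaluations of the formula for $\kappa$ and of (9) and (12). No proof depends on them.
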